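# Every Countable Intersection of Convex Subdifferentials in a Real Normed Space Is an Intersection of Three

Claude

*Autonomous unpublished manuscript*

**Abstract:** Split null point problems for finite families of operators are posed through the intersection operator $x\mapsto\bigcap_i A_i(x)$. We ask how many operators such an intersection requires when each $A_i$ is the subdifferential of a proper lower semicontinuous convex function. We prove that, in every real normed space, an intersection of finitely or countably many subdifferentials is an intersection of three. These intersections are exactly the operators represented by a function $p(u)+q^*(v)$, where $q\le p$ are proper, lower semicontinuous and convex. In separable spaces the bound three holds for arbitrary families. Two subdifferentials suffice on the line and for star-shaped graphs, but they do not suffice in general in any space of dimension at least two. In a nonseparable Hilbert space, the number required for arbitrary families can be as large as the Hilbert dimension, and no larger.

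**Keywords:** split null point problem; subdifferential; intersection of monotone operators; representative function; antiderivative; normed space

**MSC:** 47H05; 49J52; 52A41; 46N10

## 1. Introduction

Let $H_1$ and $H_2$ be real Hilbert spaces and let $L:H_1\to H_2$ be a bounded linear operator. Given maximal monotone operators $A$ on $H_1$ and $B$ on $H_2$, the Split Null Point Problem (SNPP) of Byrne et al. [1] asks for $x\in H_1$ with

$$0\in A(x)\quad\text{and}\quad 0\in B(Lx). \tag{1}$$

Oyewole and Mewomo [2] replaced $A$ and $B$ by intersections of finite families, so that (1) becomes

$$0\in\bigcap_{i=1}^N A_i(x)\quad\text{and}\quad 0\in\bigcap_{i=1}^N B_i(Lx). \tag{2}$$

Their algorithm composes $N$ resolvents, and they record the case $N=2$ as a separate corollary. This formulation invites us to study the intersection as an operator in its own right, and to ask whether increasing $N$ keeps producing new operators.

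We consider the case that arises in convex minimization. Let $X$ be a real normed space, let $f_i$, $i\in I$, be proper lower semicontinuous convex functions on $X$, and put

$$T(u)=\bigcap_{i\in I}\partial f_i(u). \tag{3}$$

Then $v\in T(u)$ means that $u$ minimizes all the functions $f_i-\langle\cdot,v\rangle$. For a fixed $v$, the common minimizers form a closed convex set, which is easy to describe. The operator $T$ records these sets for all $v$ at once, and it can be much more complicated. For instance, its graph can be a circle.

Intersections of maximal monotone operators have been studied through the convex representations of Fitzpatrick [3]. An operator $T$ is *representable* if there is a lower semicontinuous convex function $h$ on $X\times X^*$ such that

$$h(u,v)\ge\langle u,v\rangle,\quad\text{with equality exactly when } v\in T(u). \tag{4}$$

Martínez-Legaz and Svaiter [4] proved that, in finite dimensions, the representable operators are the intersections of arbitrary families of maximal monotone operators. Bueno et al. [5] extended this to infinite dimensions under an additional hypothesis.

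For subdifferentials, the starting point is Rockafellar's theorem [6] that every cyclically monotone operator has an antiderivative, that is, a convex function whose subdifferential contains it. Bauschke et al. [7] and Bartz and Reich [8] constructed distinguished antiderivatives, and Bueno and Cotrina [9] studied the cyclic analogue of the monotone polar. We know of no earlier bound on the number of functions needed in (3). This number is an analogue of the dimension of a partial order [10], which is the least number of linear orders having that order as their intersection.

We therefore pose two questions.

1. Which operators have the form (3) with a finite or countable family?
2. Is the number of functions needed in (3) bounded independently of the size of the family and the dimension of the space, and what is the best bound?

Theorem 1 answers both questions for finite and countable families in every real normed space. The operators are those that satisfy (4) with $h(u,v)=p(u)+q^*(v)$, and three functions always suffice. The number three is optimal whenever $\dim X\ge2$ (Example 1). Theorem 2 shows that two suffice when the graph is star-shaped. Theorem 3 determines the worst case over arbitrary families in every separable normed space and every Hilbert space.

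The proof places two functions between $q$ and $p$ by a penalized minimization, in the spirit of the proximal and kernel averages [7,11]. Our penalty acts on the cones generated by the epigraphs. It makes both functions differentiable along rays at the points that must be excluded, and their quadratic mean then excludes those points.

## 2. Preliminaries

Throughout, $X\ne\{0\}$ is a real normed space with dual $X^*$, and $H\neq\{0\}$ is a real Hilbert space. We write $\Gamma_0(X)$ for the set of proper lower semicontinuous convex functions $X\to\mathbb R\cup\{+\infty\}$. Operators are identified with their graphs. A *subdifferential* always means a set

$$\partial f=\{(u,v)\in X\times X^*: f(u)<\infty,\ f(y)\ge f(u)+\langle y-u,v\rangle\ \ \forall y\in X\}$$

with $f\in\Gamma_0(X)$. The conjugate of $f$ is $f^*(v)=\sup_u\{\langle u,v\rangle-f(u)\}$.

Families are nonempty, and "countable" includes "finite". If $T$ is an intersection of subdifferentials, then $n(T)$ denotes the least cardinality of a family of subdifferentials whose intersection is $T$.

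**Lemma 1** ([12]). *The following hold.*

(i) *If $f\in\Gamma_0(X)$, then $f(u)+f^*(v)\ge\langle u,v\rangle$, with equality if and only if $(u,v)\in\partial f$.*

(ii) *If $r$ is proper, convex and weak\* lower semicontinuous on $X^*$, then $q(u)=\sup_v\{\langle u,v\rangle-r(v)\}$ belongs to $\Gamma_0(X)$, and $q^*=r$.*

For $p,q\in\Gamma_0(X)$ with $q\le p$, define the *contact operator*

$$C(p,q)=\{(u,v)\in\partial q: p(u)=q(u)\}=\{(u,v): p(u)+q^*(v)=\langle u,v\rangle\}. \tag{5}$$

The two descriptions agree by Lemma 1(i). The subgradient inequality gives

$$C(p,q)\subset\partial g\quad\text{whenever } g\in\Gamma_0(X)\text{ and } q\le g\le p. \tag{6}$$

If $(u_0,v_0)\in\partial f$, we *normalize* $f$ at $(u_0,v_0)$ by replacing it with

$$\tilde f(u)=f(u_0+u)-f(u_0)-\langle u,v_0\rangle. \tag{7}$$

Then $\partial\tilde f=\partial f-(u_0,v_0)$, and both $\tilde f$ and $\tilde f^*$ are nonnegative and vanish at the origin. If $(u_0,v_0)\in C(p,q)$, normalizing both $p$ and $q$ preserves the inequality $q\le p$ and translates $C(p,q)$ in the same way.

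Moreau [13] proved that a map $P:H\to H$ equals $(I+\partial f)^{-1}$ for some $f\in\Gamma_0(H)$ if and only if $P$ is nonexpansive and is the gradient of a convex function. Such a map is firmly nonexpansive. Passing to $2P-I$ gives the following form of his theorem.

**Lemma 2** ([13]). *The linear bijection $(u,v)\mapsto(u+v,u-v)$ of $H\times H$ carries the class of subdifferentials onto the class of graphs of nonexpansive gradient maps $\nabla W:H\to H$.*

## 3. Main Result

We first set up the construction. Let $p,q\in\Gamma_0(X)$ satisfy

$$0\le q\le p,\qquad p(0)=0. \tag{8}$$

Give $X\times\mathbb R\times\mathbb R$ the sum norm and write its points as $w=(u,a,\mu)$. For $f\in\{p,q\}$, let

$$K_f=\operatorname{cl}\{t(y,b,1): t>0,\ y\in X,\ b\in\mathbb R,\ f(y)\le b\}.$$

These are closed convex cones on which $a\ge0$ and $\mu\ge0$, and $K_p\subset K_q$. The function

$$d(w)=\operatorname{dist}(w,K_p)$$

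is continuous and sublinear, and it vanishes exactly on $K_p$.

For $s\ge0$ and $0\le\mu\le1$, put

$$\psi(s,\mu)=\sup_{\varepsilon>0}\frac{s^3}{1-\mu+\varepsilon}.$$

Thus $\psi(s,\mu)=s^3/(1-\mu)$ for $\mu<1$, while $\psi(0,1)=0$ and $\psi(s,1)=+\infty$ for $s>0$. The function $s^3/t$ is convex for $s\ge0$, $t>0$, since its Hessian has nonnegative diagonal entries and determinant $3s^4/t^4$. Hence $\psi$ is convex, lower semicontinuous and nondecreasing in $s$.

Let $D=\{(u,a,\mu)\in K_q:\mu\le1\}$. For $\tau>0$, define

$$F_\tau(w)=a+\tau\psi(d(w),\mu),\qquad g_\tau(u)=\inf\{F_\tau(u,a,\mu):(u,a,\mu)\in D\}, \tag{9}$$

where $\inf\emptyset=+\infty$.

**Lemma 3.** *Under (8), we have $g_\tau\in\Gamma_0(X)$ and $q\le g_\tau\le p$. The infimum in (9) is attained whenever it is finite.*

**Proof.** We first show that, for $f\in\{p,q\}$,

$$(u,a,\mu)\in K_f\ \text{ and }\ \mu\le1\quad\Longrightarrow\quad f(u)\le a. \tag{10}$$

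Since $(0,0,1)\in K_f$ and $K_f$ is a convex cone, we have $(u,a,1)\in K_f$. This point is a limit of points $t_n(y_n,b_n,1)$ with $f(y_n)\le b_n$. Then $t_n\to1$, $y_n\to u$ and $b_n\to a$, so (10) follows from lower semicontinuity.

By (10), $g_\tau\ge q$. If $p(u)<\infty$, then $w=(u,p(u),1)$ belongs to $K_p\cap D$ and $F_\tau(w)=p(u)$. Hence $g_\tau\le p$, and $g_\tau$ is proper.

The set $D$ is closed and convex, and $F_\tau$ is convex and lower semicontinuous on $D$. In particular, $g_\tau$ is convex.

Suppose that $u_n\to u$ and $g_\tau(u_n)\to\ell<\infty$. Choose $w_n=(u_n,a_n,\mu_n)\in D$ with $F_\tau(w_n)\to\ell$. Since $0\le a_n\le F_\tau(w_n)$ and $0\le\mu_n\le1$, a subsequence converges to a point $w=(u,a,\mu)\in D$, and $F_\tau(w)\le\ell$. This proves that $g_\tau$ is lower semicontinuous. Taking $u_n=u$ proves attainment. □

**Lemma 4.** *Assume (8), and let $(u,v)\in\partial g_\tau\setminus C(p,q)$. Then:*

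(i) *$g_\tau(u)>0$, and $g_\sigma(u)<g_\tau(u)$ for $0<\sigma<\tau$;*

(ii) *the function $\lambda\mapsto g_\tau(\lambda u)$ is finite near $\lambda=1$ and differentiable at $\lambda=1$, with derivative $\langle u,v\rangle$.*

**Proof.** Let $w=(u,a,\mu)$ attain the infimum in (9). We claim that $d(w)>0$.

Suppose instead that $d(w)=0$. Then $w\in K_p$, and (10) gives $p(u)\le a=g_\tau(u)\le p(u)$. So $g_\tau(u)=p(u)$, and $w_0=(u,p(u),1)\in K_p$.

Fix $y\in\operatorname{dom}q$ and $0<t<1$, and put $w_1=t(y,q(y),1)\in D$. For $0<\theta<1$, the point $w_\theta=(1-\theta)w_0+\theta w_1$ lies in $D$. Its last coordinate is $1-\theta(1-t)$, and $d(w_\theta)\le\theta\,d(w_1)$. Since $v\in\partial g_\tau(u)$, we obtain

$$
\begin{aligned}
p(u)+\theta\langle ty-u,v\rangle&\le g_\tau\big(u+\theta(ty-u)\big)\le F_\tau(w_\theta)\\
&\le p(u)+\theta\big(tq(y)-p(u)\big)+\frac{\tau\theta^2d(w_1)^3}{1-t}.
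\end{aligned}
$$

Subtract $p(u)$, divide by $\theta$, and let first $\theta\downarrow0$ and then $t\uparrow1$. The result is

$$q(y)\ge p(u)+\langle y-u,v\rangle\qquad\text{for all } y\in\operatorname{dom}q.$$

The choice $y=u$ gives $q(u)=p(u)$, and then $v\in\partial q(u)$. Thus $(u,v)\in C(p,q)$, contrary to the hypothesis. This proves the claim.

Since $d(w)>0$ and $F_\tau(w)<\infty$, we have $\mu<1$ and $0<\psi(d(w),\mu)<\infty$. Therefore $g_\tau(u)>0$ and

$$g_\sigma(u)\le F_\sigma(w)<F_\tau(w)=g_\tau(u),$$

which is (i).

For $\lambda$ near $1$, we have $\lambda w\in D$, because $K_q$ is a cone and $\mu<1$. Also $d(\lambda w)=\lambda d(w)$. Hence

$$g_\tau(u)+(\lambda-1)\langle u,v\rangle\le g_\tau(\lambda u)\le\lambda a+\frac{\tau\lambda^3d(w)^3}{1-\lambda\mu}. \tag{11}$$

The two outer functions in (11) are smooth near $\lambda=1$ and agree there. Their difference has a local minimum at $1$, so their derivatives also agree there. This gives (ii). □

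**Theorem 1.** *Let $X$ be a real normed space and let $T\subset X\times X^*$. The following are equivalent.*

(a) *$T$ is the intersection of a countable family of subdifferentials.*

(b) *$T=C(p,q)$ for some $p,q\in\Gamma_0(X)$ with $q\le p$.*

(c) *$T=\partial g_1\cap\partial g_2\cap\partial g_3$ for some $g_1,g_2,g_3\in\Gamma_0(X)$.*

*If $T=C(p,q)$ is nonempty, the functions in* (c) *can be chosen with $q\le g_j\le p$.*

**Proof.** The empty set equals $C(1,0)$, and it is the intersection of the subdifferentials of two distinct continuous linear functionals. We may therefore assume that $T\ne\emptyset$. The implication (c) ⇒ (a) is immediate.

**(a) ⇒ (b).** Let $T=\bigcap_{i\in I}\partial f_i$ with $I$ countable, and normalize every $f_i$ at the same point of $T$. Choose $c_i>0$ with $\sum_ic_i=1$, and put

$$p=\sum_{i\in I}c_if_i,\qquad r=\sum_{i\in I}c_if_i^*. \tag{12}$$

All summands are nonnegative and vanish at the origin. Hence $p\in\Gamma_0(X)$, and $r$ is proper, convex and weak\* lower semicontinuous. By Lemma 1(ii), $r=q^*$ for some $q\in\Gamma_0(X)$. Moreover,

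$$p(u)+q^*(v)-\langle u,v\rangle=\sum_{i\in I}c_i\big(f_i(u)+f_i^*(v)-\langle u,v\rangle\big).$$

The right side is nonnegative, which gives $q\le p$. It vanishes exactly on $T$, which gives $T=C(p,q)$.

**(b) ⇒ (c).** Normalize $p$ and $q$ at a point of $T$, so that (8) holds. Let $g_1$ and $g_2$ be the functions (9) for $\tau=1$ and $\tau=2$. From now on, let $g_3$ denote their quadratic mean:

$$g_3=\sqrt{\frac{g_1^2+g_2^2}{2}}. \tag{13}$$

The Euclidean norm is convex and nondecreasing in each coordinate on the nonnegative quadrant. Hence $g_3$ is convex and lower semicontinuous, and

$$q\le g_1\le g_3\le g_2\le p.$$

By (6), $T\subset\partial g_1\cap\partial g_2\cap\partial g_3$.

Suppose that some $(u,v)\notin T$ belongs to all three subdifferentials. Lemma 4(i), applied with $\tau=1$ and with $\tau=2$, gives

$$0<g_1(u)<g_2(u)<\infty. \tag{14}$$

Since $0=g_1(0)\ge g_1(u)-\langle u,v\rangle$, we also have $\langle u,v\rangle>0$. By Lemma 4(ii) and the chain rule,

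$$\frac{d}{d\lambda}\Big|_{\lambda=1}g_3(\lambda u)=\frac{g_1(u)+g_2(u)}{2g_3(u)}\,\langle u,v\rangle<\langle u,v\rangle. \tag{15}$$

The inequality is strict because, by (14), the arithmetic mean of $g_1(u)$ and $g_2(u)$ is smaller than their quadratic mean.

On the other hand, $v\in\partial g_3(u)$ gives $g_3(\lambda u)\ge g_3(u)+(\lambda-1)\langle u,v\rangle$ for all $\lambda$. This forces the derivative in (15) to equal $\langle u,v\rangle$, a contradiction. Hence $T=\partial g_1\cap\partial g_2\cap\partial g_3$. Undoing the normalization completes the proof. □

In particular, $n(T)$ is always $1$, $2$, $3$ or uncountable. The next theorem gives a geometric condition under which two functions are enough, whatever the size of the family.

**Theorem 2.** *Let $T$ be the intersection of an arbitrary family of subdifferentials on a real normed space. If $T$ is star-shaped with respect to one of its points, then $n(T)\le2$.*

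**Proof.** Write $T=\bigcap_{i\in I}\partial f_i$ and normalize every $f_i$ at that point. Then $\lambda T\subset T$ for $0\le\lambda\le1$.

Let $(u,v)\in T$ and $m=\langle u,v\rangle$. For $0\le\lambda<\lambda'\le1$, the subgradient inequalities give

$$\lambda m(\lambda'-\lambda)\le f_i(\lambda'u)-f_i(\lambda u)\le\lambda'm(\lambda'-\lambda).$$

Summing over finer and finer partitions and using Lemma 1(i), we get

$$f_i(\lambda u)=f_i^*(\lambda v)=\tfrac12\lambda^2m\qquad(0\le\lambda\le1). \tag{16}$$

Define

$$p(u)=\sup_{i\in I,\ 0<\lambda\le1}\frac{f_i(\lambda u)}{\lambda^2},\qquad r(v)=\sup_{i\in I,\ 0<\lambda\le1}\frac{f_i^*(\lambda v)}{\lambda^2}.$$

Both functions vanish at the origin. Thus $p\in\Gamma_0(X)$, and $r=q^*$ for some $q\in\Gamma_0(X)$ by Lemma 1(ii). For each $i$ and all $(u,v)\in X\times X^*$,

$$p(u)+r(v)\ge f_i(u)+f_i^*(v)\ge\langle u,v\rangle. \tag{17}$$

So $q\le p$, and (16) and (6) give $T\subset C(p,q)\subset\partial p\cap\partial q$.

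Conversely, let $(u,v)\in\partial p\cap\partial q$. For $0<\lambda<1$, the definition of $p$ gives $p(\lambda u)\le\lambda^2p(u)$, and therefore

$$(\lambda-1)\langle u,v\rangle\le p(\lambda u)-p(u)\le(\lambda^2-1)p(u).$$

Dividing by $\lambda-1$ and letting $\lambda\uparrow1$ yields $2p(u)\le\langle u,v\rangle$. Since $(u,v)\in\partial q$, we have $r(v')\ge r(v)+\langle u,v'-v\rangle$ for all $v'$, so the same argument yields $2r(v)\le\langle u,v\rangle$. Equality therefore holds throughout (17) for every $i$, and $(u,v)\in T$. □

We now turn to the worst case over arbitrary families. Let $\nu(X)$ be the supremum of $n(T)$ over all intersections $T$ of subdifferentials on $X$. Let $\operatorname{dens}X$ be the least cardinality of a dense subset of $X$.

**Theorem 3.** *Let $X$ be a real normed space.*

(i) *If $\dim X=1$, then $\nu(X)=2$.*

(ii) *If $X$ is separable and $\dim X\ge2$, then $\nu(X)=3$.*

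(iii) *If $X$ is nonseparable, then $\nu(X)\le\operatorname{dens}X$. Equality holds if $X$ has a biorthogonal system of cardinality $\operatorname{dens}X$, and in particular if $X$ is a Hilbert space.*

**Proof.** (i) Every nonexpansive map $\mathbb R\to\mathbb R$ is a gradient. By Lemma 2, we may therefore consider the graphs of an arbitrary family of nonexpansive functions $R_i:\mathbb R\to\mathbb R$. The empty intersection was handled in the proof of Theorem 1.

If the graphs have a common point, then $\sup_iR_i$ and $\inf_iR_i$ are finite and nonexpansive. Their graphs meet exactly in the intersection of all the graphs. Thus $\nu(X)\le2$. Equality holds because a single point is the intersection of two such graphs and is not itself one.

(ii) and (iii). Put $\kappa=\operatorname{dens}X$. For $k\in\mathbb N$, give

$$E_k=X\times\{v\in X^*:\|v\|\le k\}$$

the product of the norm topology and the weak\* topology. On the second factor, the weak\* topology is that of pointwise convergence on a dense subset of $X$. Hence $E_k$ has a base of cardinality at most $\kappa$.

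The pairing is continuous on $E_k$. By lower semicontinuity, $\partial f\cap E_k$ is therefore closed in $E_k$ for every $f\in\Gamma_0(X)$. If $T=\bigcap_{i\in I}\partial f_i$, the open sets $E_k\setminus\partial f_i$ cover $E_k\setminus T$, and at most $\kappa$ of them suffice. Taking the union of these subfamilies over $k$, we obtain $n(T)\le\kappa$.

When $X$ is separable, Theorem 1 improves this to $n(T)\le3$. The lower bounds in (ii) and (iii) are proved in Examples 1 and 2 below. In a nonseparable Hilbert space, an orthonormal basis supplies the required biorthogonal system. □

We record three consequences. The first concerns Problem (2) with arbitrary right-hand sides.

**Corollary 1.** *Let $A_1,\dots,A_N$ and $B_1,\dots,B_N$ be subdifferentials on real Hilbert spaces $H_1$ and $H_2$, respectively. There are subdifferentials $\hat A_1,\hat A_2,\hat A_3$ and $\hat B_1,\hat B_2,\hat B_3$ such that, for every bounded linear $L:H_1\to H_2$ and all $x,v\in H_1$ and $z\in H_2$,*

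$$v\in\bigcap_{i=1}^NA_i(x),\ \ z\in\bigcap_{i=1}^NB_i(Lx)\quad\Longleftrightarrow\quad v\in\bigcap_{j=1}^3\hat A_j(x),\ \ z\in\bigcap_{j=1}^3\hat B_j(Lx).$$

*If the original functions are finite and continuous, the new ones can be chosen finite and continuous.*

**Proof.** Apply Theorem 1 to each family. For a finite family of finite continuous functions, the function $p$ in (12) is finite and continuous. A proper convex function bounded above by $p$ is then finite and continuous. If the intersection is empty, linear functions can be used. □

**Corollary 2.** *Let $X$ be a separable real normed space and let $T_0\subset X\times X^*$ have an antiderivative in $\Gamma_0(X)$. Then $T_0$ has three antiderivatives $g_1,g_2,g_3$ such that every pair in $\partial g_1\cap\partial g_2\cap\partial g_3$ belongs to the subdifferential of every antiderivative of $T_0$.*

**Proof.** Apply Theorem 3 to the family of all antiderivatives of $T_0$. □

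**Corollary 3.** *Let $c>0$, and let $W_i:H\to\mathbb R$, $i\in I$, have $c$-Lipschitz gradients. Assume that $I$ is countable or $H$ is separable. Then there are three functions with $c$-Lipschitz gradients such that these three gradients agree exactly where all the $\nabla W_i$ agree, and take the same common value there.*

**Proof.** Divide by $c$, and combine Lemma 2 with Theorem 1 or Theorem 3. □

## 4. Examples

The first two examples complete the proof of Theorem 3. Neither uses the results of Section 3.

**Example 1 (Three functions are needed).** Let $\dim X\ge2$. Choose a continuous linear surjection $P:X\to\mathbb R^2$, and write $|\cdot|$ for the Euclidean norm. Put

$$T=\{(x,P^*Px):|Px|=1\}.$$

Consider the following convex functions of $\xi=Px$:

$$\tfrac12|\xi|^2,\qquad \tfrac14|\xi|^4,\qquad \max\{|\xi|,\ \tfrac12\xi_1+\tfrac14\}.$$

The gradients of the first two agree exactly when $|\xi|\in\{0,1\}$. The third has gradient $\xi$ on the unit circle and gradient $(\frac12,0)$ at the origin. So $T$ is the intersection of the three corresponding subdifferentials on $X$. We show that $n(T)=3$.

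Let $g\in\Gamma_0(X)$ satisfy $T\subset\partial g$. If $|Px|=|Px'|=1$, the subgradient inequalities at $x$ and $x'$ give

$$|g(x)-g(x')|\le\tfrac12|Px-Px'|^2.$$

Join $x$ to $x'$ in $k$ steps whose images are equally spaced on an arc of the circle, and let $k\to\infty$. This shows that $g$ is constant on $\{|Px|=1\}$. We may take the constant to be $0$.

Convexity and the subgradient inequalities now give

$$|Px|-1\le g(x)\le0\qquad\text{for }|Px|\le1. \tag{18}$$

A convex function that is bounded on an affine subspace is constant there. Hence $g(x)=h(Px)$ for $|Px|\le1$, where $h$ is a convex function on the closed unit disc. It is continuous in the interior by convexity, and at the boundary by (18).

Suppose that $T\subset\partial g_1\cap\partial g_2$, and let $h_1,h_2$ be the associated functions on the disc. Since $h_1-h_2$ vanishes on the circle, it attains a maximum or a minimum at an interior point $\xi$. After exchanging the indices if necessary, assume that it is a maximum. For $\eta\in\partial h_1(\xi)$ and every $\zeta$ in the disc,

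$$h_2(\zeta)-h_2(\xi)\ge h_1(\zeta)-h_1(\xi)\ge\eta\cdot(\zeta-\xi).$$

Choose $x$ with $Px=\xi$. Then $P^*\eta$ satisfies the subgradient inequality for both $g_1$ and $g_2$ near $x$, and hence everywhere by convexity. So $(x,P^*\eta)$ lies in $\partial g_1\cap\partial g_2$ but not in $T$. Thus $n(T)=3$.

**Example 2 (Countability cannot be dropped from Theorem 1).** Let $\kappa$ be an uncountable cardinal, and suppose that $X$ has a biorthogonal system of cardinality $\kappa$. Write it as $(e_i,e_i^*)_{i\in J}$, where $J$ consists of the ordinals $\alpha<\kappa$ and the pairs $\alpha\beta$ with $\alpha<\beta<\kappa$. Put

$$u_\alpha=e_\alpha,\qquad v_\alpha=e_\alpha^*,\qquad u_{\alpha\beta}=e_\alpha+e_{\alpha\beta},\qquad v_{\alpha\beta}=e_\beta^*+e_{\alpha\beta}^*.$$

Each number $\langle u_j,v_i\rangle$ is $0$ or $1$. It is $1$ exactly when $i=j$, or when $(i,j)$ has one of the forms $(\alpha,\alpha\beta)$, $(\alpha\beta,\beta)$ and $(\alpha\beta,\beta\delta)$. If we set $m(\alpha)=\alpha$ and $m(\alpha\beta)=\beta$, it follows that

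$$\langle u_j,v_i\rangle=1\quad\Longrightarrow\quad m(i)\le m(j). \tag{19}$$

For $\gamma<\kappa$, let $\varphi_\gamma(i)=1$ if $m(i)>\gamma$, and $\varphi_\gamma(i)=0$ otherwise. Define

$$f_\gamma(u)=\sup_{i\in J}\{\varphi_\gamma(i)+\langle u,v_i\rangle-1\},\qquad T=\bigcap_{\gamma<\kappa}\partial f_\gamma.$$

By (19), the supremum at $u_j$ is attained at $i=j$. Hence $f_\gamma\in\Gamma_0(X)$ and $f_\gamma(u_j)=\varphi_\gamma(j)$, and $(u_j,v_j)\in T$ for all $j$. We show that $n(T)=\kappa$.

Let $g\in\Gamma_0(X)$ satisfy $T\subset\partial g$. The subgradient inequalities at $u_\alpha$ and $u_{\alpha\beta}$ give

$$g(u_\alpha)\le g(u_{\alpha\beta})\le g(u_\beta)\qquad(\alpha<\beta). \tag{20}$$

Since $g^*(v_\alpha)=1-g(u_\alpha)$, Lemma 1(i) gives

$$(u_{\alpha\beta},v_\alpha)\in\partial g\quad\Longleftrightarrow\quad g(u_{\alpha\beta})=g(u_\alpha). \tag{21}$$

For $g=f_\alpha$, the two values on the right are $1$ and $0$. So none of the pairs $(u_{\alpha\beta},v_\alpha)$ belongs to $T$.

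By (20), the open intervals $\big(g(u_\alpha),g(u_{\alpha+1})\big)$ are pairwise disjoint, so only countably many of them are nonempty. Given fewer than $\kappa$ such functions $g$, there is therefore an $\alpha$ for which $g(u_\alpha)=g(u_{\alpha+1})$ holds for all of them. By (20) and (21) with $\beta=\alpha+1$, all their subdifferentials contain $(u_{\alpha\beta},v_\alpha)$, which is not in $T$. Thus $n(T)=\kappa$.

**Example 3 (Critical sets).** Let $S$ be a nonempty closed subset of $H$, and put $T_S=\{(u,u):u\in S\}$. Let $q=\frac12\|\cdot\|^2$, and let $p$ be the supremum of the continuous affine functions that are at most $q$ on $S$. Then $p\ge q$, with equality on $S$.

If $\rho=\operatorname{dist}(u,S)>0$, then $q(u)+\langle\cdot-u,u\rangle+\rho^2/2$ is one of these affine functions, so $p(u)>q(u)$. Hence $T_S=C(p,q)$, and $n(T_S)\le3$ by Theorem 1.

Moreover, $n(T_S)\le2$ if and only if $S$ is the set of critical points of a function with Lipschitz gradient. If $W$ is such a function, take $q$ and $q+\varepsilon W$ for small $\varepsilon>0$. Conversely, if $T_S$ is the intersection of two subdifferentials, Lemma 2 gives nonexpansive gradients $\nabla W_1$ and $\nabla W_2$ that agree exactly on $2S$. Then $x\mapsto(W_1-W_2)(2x)$ has critical set $S$.

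Deciding between two and three functions therefore includes the problem of recognizing critical sets. Norton and Pugh [14] studied that problem for smooth functions in the plane. The obstruction used in Example 1 is a nonsmooth version of the familiar fact that a circle cannot be the whole critical set of a function on the plane.

## 5. Conclusions

We have described the countable intersections of convex subdifferentials in every real normed space. They are the contact operators of two ordered convex functions, and each is an intersection of three subdifferentials. The number three is optimal in every dimension greater than one. For arbitrary families on a Hilbert space, the worst-case number is two on the line, three in every other separable space, and the Hilbert dimension in the nonseparable case.

For the SNPP (2) with subdifferentials, the case $N=3$ thus already contains every finite family, simultaneously for all right-hand sides, whereas the case $N=2$ does not once the dimension is at least two. This reduction is structural. We do not claim that the resolvents of the three new operators are cheaper to evaluate than those of the original family.
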